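\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the Covering Radius of Random Tree Codes\\ Under a Symmetry Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Merhav's symmetry condition, a random tree code attaches a directed polymer to each source sequence, and all these polymers have the same distribution. We determine the distortion of the worst sequence, chosen after the code is drawn. For finite alphabets, with at least two distinguishable source letters and a finite critical inverse temperature $\beta_c$, it is almost surely $nD_0(R)+\frac{5}{2\beta_c}\ln n+O(1)$, where $D_0(R)$ is the limiting per--letter distortion of a fixed sequence. Thus the coefficient $3/2$ of a single polymer becomes $5/2$, and its almost--sure oscillations disappear. Under the same assumptions, we find the upper distortion quantiles of a typical code, and the worst upper and lower limits along infinite sequences.

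\vspace{0.3cm}
\noindent
{\bf Index Terms:} tree coding, covering radius, individual sequences, directed polymer, branching random walk, redundancy.
\end{abstract}

\section{Introduction}

The classical tree coding theorems of Jelinek \cite{Jelinek69}, Gallager \cite{Gallager74}, and Davis and Hellman \cite{DH75} concern the average distortion of a memoryless source. Merhav \cite{Merhav08} obtained a statement about individual sequences. He noticed that under a symmetry condition, the distortions between any fixed sequence and the branches of a random tree code are the energies of a directed polymer in a random medium (DPRM). From the almost--sure limit of the free energy \cite{BPP93}, he deduced that for each sequence, the per--letter distortion tends almost surely to a constant $D_0(R)$. This constant is the distortion--rate function when the random coding distribution is the optimal one.

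Much more is now known about the ground state of a single polymer, which is the minimum of a branching random walk. Let $\Delta_n(\bx)$ be the total distortion incurred on the first $n$ letters of $\bx$, let $\beta_c$ be the critical inverse temperature, and put
\begin{equation}
\label{M}
M_n(\bx)\dfn\beta_c[\Delta_n(\bx)-nD_0(R)].
\end{equation}
For fixed $\bx$, the difference $M_n(\bx)-\frac32\ln n$ is bounded in probability \cite{AR09},\cite{Mallein16}, as in Bramson's theorem on branching Brownian motion \cite{Bramson78}. In the non--lattice case it converges in law \cite{Aidekon13}. Hu and Shi \cite{HS09} showed that $M_n(\bx)/\ln n$ nevertheless oscillates almost surely, with lower limit $1/2$ and upper limit $3/2$. The results of Mallein and Mi\l o\'s \cite{MM15} give the logarithmic term for a random input without symmetry.

In all these results the input is independent of the code. In particular, the null set in \cite{Merhav08} depends on the sequence, and there are uncountably many sequences. A code, however, is drawn once and must then serve every input. We therefore ask what happens when the quantifiers are exchanged: {\it how badly does one randomly drawn tree code treat its own worst sequence?} In coding terms, we seek its covering radius. In physical terms, we seek the highest ground--state energy among exponentially many identically distributed polymers that are built from the same disorder.

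Our main result is that for finite alphabets, under the symmetry condition and two non--degeneracy conditions,
$$\max_{\bx}M_n(\bx)=\frac52\ln n+O(1)\qquad\mbox{almost surely.}$$
Under the same assumptions, we show how $3/2$ turns into $5/2$ as the allowed excess--distortion probability decreases to zero. We also show that maximization over infinite sequences raises the Hu--Shi limits from $1/2$ and $3/2$ to $3/2$ and $5/2$, respectively.

An additional $\ln n$ is also what the union bound charges in the covering lemma for block codes \cite{Berger71}. For tree codes, however, the plain union bound gives a strictly larger coefficient. The reason is that the ensemble probability of a large distortion, studied by Chen and He \cite{CH20}, is inflated by rare codes that are bad near the root. We show instead that almost every code supplies all inputs at once with enough good partial paths. The proof follows the picture of a deterministic front with a cutoff, due to Brunet and Derrida \cite{BD97}. For the matching lower bound we apply the second moment method to the uncovered sequences, as is customary in random covering problems. The new ingredient there is a decorrelation estimate for two polymers on one labeled tree. Our use of barriers follows \cite{Bramson78},\cite{AS14}. The cover times in \cite{Roberts19},\cite{Zhang26} concern branching particles that move on a graph, which is a different problem.

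Section 2 fixes notation and collects the facts that we need about a single polymer. Section 3 states and proves the results, and Section 4 mentions some questions that remain open.

\section{Notation Conventions and Background}

\subsection{Notation Conventions}

The source alphabet $\calX$ and the reproduction alphabet $\calY$ are finite, and $\rho:\calX\times\calY\to[0,\infty)$ is the distortion function. Boldface letters denote finite or infinite source sequences. For a node $v$ of the infinite Cayley tree with branching ratio $d\ge2$, we write $|v|$ for its depth and $v_t$ for its ancestor at depth $t$. The rate is $R=\ln d$.

The random tree code assigns to each non--root node $v$ an independent label $Y_v$ with distribution $Q$. We take $Q$ to be positive on $\calY$, and let $Y$ denote a generic label. The labels up to depth $k$ generate the $\sigma$--field $\calF_k$. The distortion of the code is
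$$\Delta_n(\bx)\dfn\min_{|v|=n}\sum_{t=1}^n\rho(x_t,Y_{v_t}).$$
We abbreviate $a_n\dfn\frac32\ln n$. The positive constants $c$ and $C$ may change from line to line. They depend only on $(\rho,Q,d)$ and, where relevant, on the source distribution $P$ or the parameter $\theta$ below. Any further dependence is shown by a subscript.

\subsection{Background}

We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] {\it The law of $\rho(x,Y)$ does not depend on $x\in\calX$.}
\item[(A2)] {\it The smallest value of $\rho(x,Y)$ has probability less than $1/d$.}
\item[(A3)] {\it $|\calX|\ge2$, and the rows $\rho(x,\cdot)$, $x\in\calX$, are distinct.}
\end{itemize}
Assumption (A1) is the symmetry condition of \cite{Merhav08}. Assumption (A2) says that the polymer has a frozen phase: the function $\phi(\beta)=\beta^{-1}\ln[d\,\bE e^{-\beta\rho(x,Y)}]$ attains its minimum at some $\beta_c\in(0,\infty)$. We set $D_0(R)\dfn-\phi(\beta_c)$. As for (A3), letters with equal rows can be merged, so it excludes only the case where all inputs have identical distortions.

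Define
$$\xi(x,y)\dfn\beta_c[\rho(x,y)-D_0(R)],\qquad V_{\bx}(v)\dfn\sum_{t=1}^{|v|}\xi(x_t,Y_{v_t}),\qquad B\dfn\max_{x,y}|\xi(x,y)|.$$
We call $V_{\bx}(v)$ the energy of $v$, and omit $\bx$ when it is clear. Then $M_n(\bx)=\min_{|v|=n}V_{\bx}(v)$. By (A1), the law of the process $V_{\bx}$ does not depend on $\bx$. By the choice of $\beta_c$, we have $d\,\bE e^{-\xi(x,Y)}=1$ and $\bE\{\xi(x,Y)e^{-\xi(x,Y)}\}=0$.

Let $\pi$ be the law of $\xi(x,Y)$. Let $S_t$ be a random walk, with $S_0=0$, whose steps take the value $\eta$ with probability $d\pi(\eta)e^{-\eta}$. The steps are bounded by $B$, and have zero mean and positive variance. Write $\underline{S}_n=\min_{t\le n}S_t$. We use four known facts, all for a fixed $\bx$. None of them requires a non--lattice condition.

\medskip\noindent
{\it (i) The many--to--one formula} \cite[eq.\ (2.1)]{AS14}. For every $f\ge0$,
\begin{equation}
\label{mto}
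\bE\sum_{|v|=n}f(V(v_1),\ldots,V(v_n))=\bE\{e^{S_n}f(S_1,\ldots,S_n)\}.
\end{equation}

\noindent
{\it (ii) Ballot estimates} \cite[eq.\ (3.4)]{Mallein16}, \cite[Lemma 2.2 and eq.\ (2.10)]{AS14}. For $y,b\ge0$,
\begin{align}
\Pr\{\underline{S}_n\ge-y\}&\le C(1+y)(n+1)^{-1/2},\label{b1}\\
\Pr\{\underline{S}_n\ge-y,~b\le y+S_n\le b+1\}&\le C(1+y)(1+b)n^{-3/2},\label{b2}\\
\Pr\{\underline{S}_n\ge0,~\sqrt n\le S_n\le2\sqrt n\}&\ge cn^{-1/2}\quad\mbox{for large $n$.}\label{b3}
\end{align}

\noindent
{\it (iii) The tail of the minimum} \cite[Theorem 4.1 and Lemma 4.2]{Mallein16}. We have
\begin{equation}
\label{tail}
c(1+z)e^{-z}\le\Pr\{M_n(\bx)\le a_n-z\}\le C(1+z)e^{-z},
\end{equation}
where the lower bound holds for $0\le z\le\sqrt n$ and the upper bound for all $z\ge0$.

\medskip\noindent
{\it (iv) The derivative martingale} \cite{BK04}, \cite[Theorem B]{AS14}. The sequence
$$W'_k(\bx)\dfn\sum_{|v|=k}V_{\bx}(v)e^{-V_{\bx}(v)}$$
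converges almost surely to a finite limit.

\medskip
We record four consequences. First, for $z>0$ let $\tau_z=\min\{t:z+S_t\le0\}$. Let $J(z,m)$ count the nodes of depth at most $m$ that are the first on their path to have energy at most $-z$. By (\ref{mto}),
\begin{equation}
\label{fp}
e^{-z-B}\Pr\{\tau_z\le m\}\le\bE J(z,m)\le e^{-z}\Pr\{\tau_z\le m\}.
\end{equation}
In particular, the probability that some node has energy at most $-z$ is at most $e^{-z}$.

Second, for $0<\alpha\le1$ and $T\ge1$,
\begin{equation}
\label{green}
\Pr\{\tau_z\le T\}+\bE\sum_{0\le t<\tau_z\wedge T}e^{-\alpha(z+S_t)}\le C_\alpha\min\{1,T/z^2\}.
\end{equation}
Indeed, the expected sum, multiplied by $\bE e^{-\alpha S_1}-1>0$, telescopes to $\bE e^{-\alpha(z+S_{\tau_z\wedge T})}-e^{-\alpha z}$. This is at most $e^{-\alpha z/2}+e^B\Pr\{\underline{S}_T\le-z/2\}$, and Kolmogorov's inequality gives (\ref{green}).

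Third, there are constants $h,c_1>0$ such that for large $m$,
\begin{equation}
\label{curved}
\Pr\{S_j\ge j^{1/8}-h\mbox{ for all }j\le m,~\sqrt m\le S_m\le2\sqrt m\}\ge c_1m^{-1/2}.
\end{equation}
By (\ref{b1}) and (\ref{b2}), the probability that $\underline{S}_m\ge0$ and $S_j<j^{1/8}$ for some $j\in[j_0,m]$ is at most $C\sum_{j=j_0}^mj^{-9/8}(m-j+1)^{-1/2}\le Cj_0^{-1/8}m^{-1/2}$. To obtain (\ref{curved}), subtract this from (\ref{b3}) with $j_0$ large, and take $h=j_0^{1/8}$.

Fourth, define the non--increasing function
$$\chi(z)\dfn\begin{cases}1,&z<1,\\ e^{-z}/z^2,&z\ge1.\end{cases}$$
For $K\ge0$, let $\sum^K$ denote a sum restricted to nodes whose entire path has energy at least $-K$. Then for $u\ge0$,
\begin{equation}
\label{chi}
\bE\sum\nolimits^K_{|v|=k}\chi(V(v)-u)\le C_K\frac{e^u(1+u+\ln k)}{k^{3/2}},\qquad
\bE\sum\nolimits^K_{|v|=k}e^{-V(v)}\le\frac{C_K}{\sqrt k}.
\end{equation}
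The second bound follows from (\ref{mto}) and (\ref{b1}). For the first, note that $e^z\chi(z)\le C(1+|z|)^{-2}$. Hence (\ref{mto}) and (\ref{b2}) bound the expectation by
$$C_Ke^uk^{-3/2}\sum_{0\le b\le Bk+K}\frac{1+b}{(1+|b-K-u|)^2},$$
and the sum is at most $C_K(1+u+\ln k)$.

\section{Main Results}

\begin{theorem}
\label{t1}
Assume (A1)--(A3). For almost every code,
$$\max_{\bx\in\calX^n}\Delta_n(\bx)=nD_0(R)+\frac{5}{2\beta_c}\ln n+O(1),$$
where the last term is bounded in $n$ by a finite constant that depends on the code.
\end{theorem}

For a given code and a memoryless source $P$, define the quantile
$$\Delta_n(P,\epsilon)\dfn\min\{\delta:~P^n\{\bx:\Delta_n(\bx)>\delta\}\le\epsilon\}.$$
It is a random variable through its dependence on the code.

\begin{theorem}
\label{t2}
Assume (A1)--(A3), and let $P$ be any distribution on $\calX$ other than a point mass. Let $\epsilon_n\in[0,1/2]$ be any sequence, and put $\ell_n=\min\{n,\ln(1/\epsilon_n)\}$. Then
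$$\Delta_n(P,\epsilon_n)-nD_0(R)-\frac1{\beta_c}\left[\frac32\ln n+\ln\ell_n\right]$$
is bounded in probability.
\end{theorem}

\begin{theorem}
\label{t3}
Assume (A1)--(A3), and let $M_n$ be as in (\ref{M}). For almost every code,
$$\max_{\bx\in\calX^\infty}\limsup_{n\to\infty}\frac{M_n(\bx)}{\ln n}=\frac52,\qquad
\max_{\bx\in\calX^\infty}\liminf_{n\to\infty}\frac{M_n(\bx)}{\ln n}=\frac32.$$
The first maximum is attained on a dense $G_\delta$ subset of $\calX^\infty$.
\end{theorem}

By Theorem \ref{t3}, the sequences that violate the Hu--Shi law for a given code are generic in the topological sense. Also, one sequence can force the coefficient $5/2$ infinitely often, whereas the most that it can force at all large times is $3/2$.

Before turning to the proofs, we explain why averaging over the ensemble gives the wrong answer. Let $\xi_{\max}$ be the largest value of $\xi$. Since $d\,\bE e^{-\xi(x,Y)}=1$, we have $\xi_{\max}>R$. For a fixed $\bx$, consider the event that all branches in the first $j$ generations have energy $\xi_{\max}$, and that all $d^j$ subtrees below them have minimum above $a_{n-j}-C$. By (\ref{tail}), its probability is at least $\exp(-Cd^j)$. Taking $d^j$ to be a small multiple of $n$, we find that the expected number of sequences with
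$$M_n(\bx)\ge\left(\frac32+\frac{\xi_{\max}}R\right)\ln n-C$$
grows exponentially. Yet by Theorem \ref{t1}, almost surely there are none for large $n$. For quaternary alphabets, Hamming distortion, uniform $Q$ and $d=2$, the coefficient in the last display is about $4.49$. This is a source coding counterpart of the gap between the typical and the average random channel code \cite{BF02}.

\subsection{Good Nodes for All Inputs Simultaneously}

Define the $\calF_k$--measurable random variable
$$\zeta_k\dfn\min_{\bx\in\calX^k}\sqrt k\sum_{|v|=k}e^{-V_{\bx}(v)}\one\left\{\tfrac12\sqrt k\le V_{\bx}(v)\le3\sqrt k\right\}.$$

\begin{lemma}
\label{l1}
Almost surely, $\liminf_{k\to\infty}\zeta_k>0$.
\end{lemma}

\begin{proof}
At depth $t$ the energy has at most $(t+1)^{|\calY|}$ possible values. For a given $\bx$, let $\nu_t(\lambda)$ be the number of nodes of depth $t$ and energy $\lambda$. Let $\nu_t(\lambda,\eta)$ be the number of their children whose last increment is $\eta$. Given $\calF_t$, the latter is binomial with parameters $d\nu_t(\lambda)$ and $\pi(\eta)$. The inequality
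\begin{equation}
\label{det}
\nu_t(\lambda,\eta)\ge(1-t^{-2})\,d\pi(\eta)\,[\nu_t(\lambda)-t^6]_+
\end{equation}
is trivial if $\nu_t(\lambda)\le t^6$. Otherwise, by the Chernoff bound, it fails with conditional probability at most $e^{-ct^2}$. There are at most $e^{Ct}$ triples $(\bx,\lambda,\eta)$ with $\bx\in\calX^{t+1}$. So almost surely there is a $T\ge2$ such that (\ref{det}) holds for all $t\ge T$ and all triples. The rest of the proof is deterministic.

Put $H=T^{1/8}+h$, with $h$ from (\ref{curved}). By enlarging $T$, we may assume that $d^T(T+1)^{-|\calY|}\ge e^H$. Fix a large $k$ and $\bx\in\calX^k$. By the pigeonhole principle, some $\lambda_0$ with $|\lambda_0|\le BT$ has $\nu_T(\lambda_0)\ge e^H$. Let $y(v)=V_{\bx}(v)-\lambda_0+H$, and for $T\le t\le k$ define
\begin{align*}
f_t(y)&=\Pr\left\{y+S_{j-t}\ge j^{1/8}\mbox{ for }t\le j\le k,~~1\le\frac{y+S_{k-t}-H}{\sqrt{k-T}}\le2\right\},\\
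G_t&=\sum_{|v|=t}e^{-y(v)}f_t(y(v)).
\end{align*}
Since $(T+j)^{1/8}\le T^{1/8}+j^{1/8}$, eq.\ (\ref{curved}) gives $G_T\ge f_T(H)\ge c_1/\sqrt k$.

By the Markov property, $f_t(y)\le\sum_\eta d\pi(\eta)e^{-\eta}f_{t+1}(y+\eta)$. Together with (\ref{det}), this yields
$$G_{t+1}\ge(1-t^{-2})G_t-t^6(t+1)^{|\calY|}\sup_ye^{-y}f_t(y).$$
The function $f_t$ vanishes for $y<t^{1/8}$. For other $y$ it is at most $C(1+y)\sqrt{t/k}$, by (\ref{b1}) and the inequality $t(k-t+1)\ge k$. The supremum is therefore at most $Cte^{-t^{1/8}}/\sqrt k$. As $\prod_{t\ge2}(1-t^{-2})=1/2$, we obtain
$$\sqrt k\,G_k\ge\frac{c_1}2-C\sum_{t\ge T}t^7(t+1)^{|\calY|}e^{-t^{1/8}}\ge\frac{c_1}4,$$
provided that $T$ was taken above a deterministic constant.

Every node that contributes to $G_k$ has $V_{\bx}(v)-\lambda_0\in[\sqrt{k-T},2\sqrt{k-T}]$. For $k$ large in terms of $T$ only, such a node is counted in the definition of $\zeta_k$. Moreover, $e^{-V_{\bx}(v)}\ge e^{-BT}e^{-y(v)}$. Thus $\zeta_k\ge c_1e^{-BT}/4$ for all large $k$.
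\end{proof}

\subsection{The Upper Bounds}

Let $n$ be large, $k=\lceil\sqrt n\rceil$, $m=n-k$ and $0\le u\le2\ln n$. Fix $\bx\in\calX^n$ and condition on $\calF_k$. If $|v|=k$ and $\sqrt k/2\le V(v)\le3\sqrt k$, then $z=V(v)-u$ lies in $[\sqrt k/4,\sqrt m]$. By (\ref{tail}), this node has a descendant at depth $n$ with energy at most $a_m+u$ with probability at least $c\sqrt k\,e^{u-V(v)}$. Different nodes have independent subtrees. Hence, for a constant $c_2>0$,
\begin{equation}
\label{dexp}
\Pr\{M_n(\bx)>a_n+u\,|\,\calF_k\}\le\exp(-c_2\zeta_ke^u).
\end{equation}

\noindent
{\it Theorem \ref{t1}.} For an integer $K\ge1$, choose $e^u=K(1+\ln|\calX|)n/c_2$. By (\ref{dexp}) and the union bound,
$$\Pr\left\{\zeta_k\ge1/K,~\max_{\bx}M_n(\bx)>a_n+u\right\}\le e^{-n}.$$
The Borel--Cantelli lemma and Lemma \ref{l1} give $\max_{\bx}M_n(\bx)\le\frac52\ln n+O(1)$ almost surely. This also bounds the upper limit in Theorem \ref{t3}.

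\medskip\noindent
{\it Theorem \ref{t2}.} When $\ell_n=n$, use the bound just proved. Otherwise take $e^u=K^2\ell_n$, with $K$ large. On $\{\zeta_k\ge1/K\}$, the conditional mean of $P^n\{\bx:M_n(\bx)>a_n+u\}$ is at most $e^{-c_2K\ell_n}$. By Markov's inequality, and since $\ell_n\ge\ln2$, this quantity exceeds $\epsilon_n=e^{-\ell_n}$ with conditional probability at most $2^{1-c_2K}$. Both this bound and $\limsup_k\Pr\{\zeta_k<1/K\}$ vanish as $K\to\infty$.

\medskip\noindent
{\it The lower limit in Theorem \ref{t3}.} Let $k$ be large, $0<z\le3\sqrt k$ and $J=J(z,k)$. By (\ref{fp}) and the central limit theorem, $\bE J\ge ce^{-z}$. Two distinct nodes counted by $J$ lie in the subtrees of different children of a node $w$ whose path stays above $-z$. Summing over such $w$, and using (\ref{fp}), (\ref{mto}) and (\ref{green}), we get
$$\bE\{J(J-1)\}\le\bE\sum_we^{-2(z+V(w))}=e^{-z}\bE\sum_{t<\tau_z\wedge k}e^{-(z+S_t)}\le Ce^{-z}.$$
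Hence $\Pr\{J>0\}\ge(\bE J)^2/\bE\{J^2\}\ge ce^{-z}$.

For a constant $u\ge0$, apply this below each node counted in $\zeta_k$, with $z=V(v)-a_k-u$. For each $\bx\in\calX^{2k}$ we obtain
$$\Pr\left\{\min_{k\le t\le2k}M_t(\bx)>a_k+u\,\Big|\,\calF_k\right\}\le\exp(-c\,\zeta_ke^uk).$$
On $\{\zeta_k\ge1/K\}$, a large enough constant $u$ makes the sum of these bounds over $\calX^{2k}$ at most $e^{-k}$. As before, it follows that almost surely
$$\max_{\bx\in\calX^{2k}}\ \min_{k\le t\le2k}M_t(\bx)\le\tfrac32\ln k+O(1).$$
So no infinite sequence has a lower limit above $3/2$.

\subsection{Two Inputs on One Tree}

Fix $\theta\in(0,1)$. For $\bx,\bx'\in\calX^m$, let $s(\bx,\bx')$ be the largest $t\in\{0,\ldots,m\}$ such that the two sequences differ in at most $\theta t$ of their first $t$ positions. Given $z$, call a node $w$ a {\it hit} for $\bx$ if either $|w|\le m$ and $V_{\bx}(w)\le-z$, or $|w|=m$ and $V_{\bx}(w)\le a_m-z$.

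For $1\le z\le\sqrt m$, one input has a hit with probability of order $ze^{-z}$. The next lemma gains a factor $z^{-3}$ for two inputs that separate early.

\begin{lemma}
\label{l2}
If $m\ge4$, $z\ge1$ and $s=s(\bx,\bx')\le m/2$, then
$$\Pr\{\mbox{both $\bx$ and $\bx'$ have hits}\}\le C(s+1)\chi(z).$$
\end{lemma}

\begin{proof}
Let $g(x,x')=d\,\bE\exp\{-\gamma[\xi(x,Y)+\xi(x',Y)]\}$. At $\gamma=1/2$, the Cauchy--Schwarz inequality and (A3) give
\begin{equation}
\label{cs}
g(x,x)=1,\qquad g(x,x')<1\quad\mbox{for }x\ne x'.
\end{equation}
Put $g_1=\max\{1,\max_xg(x,x)\}$ and $g_2=\max_{x\ne x'}g(x,x')$. By continuity, we can fix $\gamma\in(1/2,1)$ such that $g_1g_2^\theta<1$. Write $V=V_{\bx}$ and $V'=V_{\bx'}$. For $s<t\le m$, more than $\theta t$ of the first $t$ letters differ, and so
\begin{equation}
\label{decay}
\bE\sum_{|w|=t}e^{-\gamma[V(w)+V'(w)]}=\prod_{i=1}^tg(x_i,x_i')\le(g_1g_2^\theta)^t\le e^{-ct}.
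\end{equation}

Let $\psi(y)=\min\{1,e^{-\gamma y}\}$. Fix a node $w$ of depth $t\le m$, condition on the labels along its path, and put $y=z+V(w)$ and $y'=z+V'(w)$. Let $E_0$ be the event that $w$ is a hit for $\bx$. For $1\le i\le d$, let $E_i$ be the event that the $i$--th child of $w$, or a descendant of that child, is such a hit. Define $E_i'$ in the same way for $\bx'$.

Each $E_i$ has conditional probability at most $b_t\psi(y)$, where $b_t=C$ for $t\le m/2$ and $b_t=Cm^{3/2}$ for $t>m/2$. For $t\le m/2$, this follows from (\ref{tail}) and (\ref{fp}), since at least $m/4$ generations remain below each child. For $t>m/2$, it follows from (\ref{fp}), since every hit has energy at most $a_m-z$.

If $w$ is the last common ancestor of a hit for $\bx$ and a hit for $\bx'$, then $E_i\cap E_j'$ occurs for some $i\ne j$, or for $i=j=0$. In each of these cases the two events are conditionally independent. So the conditional probability that $w$ is such an ancestor is at most
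\begin{equation}
\label{lca}
Cb_t^2\psi(y)\psi(y').
\end{equation}
By (\ref{decay}), the nodes of depth $t>s$ contribute in total at most
$$Ce^{-2\gamma z}\sum_{s<t\le m}b_t^2e^{-ct}\le Ce^{-2\gamma z}\le C\chi(z).$$

For $t\le s$, first discard the event that some node of depth at most $s$ has $V\le-z$ or $V'\le-z$. By (\ref{fp}) and (\ref{green}), its probability is at most $Cs\chi(z)$. We then need only count nodes $w$ along whose path both energies stay above $-z$. For them, (\ref{lca}) is at most $C(e^{-2\gamma y}+e^{-2\gamma y'})$. By (\ref{mto}) and (\ref{green}), their contribution is at most
$$Ce^{-z}\,\bE\sum_{t<\tau_z\wedge(s+1)}e^{-(2\gamma-1)(z+S_t)}\le C(s+1)\chi(z).$$
Adding the three bounds proves the lemma.
\end{proof}

Now consider finitely many independent random trees of depth $m\ge4$, indexed by $v$, with minima $M_t^v(\bx)$, and let real numbers $z_v$ be given. We say that tree $v$ {\it covers} $\bx\in\calX^m$ according to one of two rules:
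$$\mbox{terminal rule: }M_m^v(\bx)\le a_m-z_v;\qquad\mbox{running rule: }\min_{0\le t\le m}M_t^v(\bx)\le-z_v.$$
By (A1), the probability $p_v$ of covering $\bx$ does not depend on $\bx$. Define
$$U=\sum_v\chi(z_v),\qquad\mu=\sum_vp_v,\qquad F=P^m\{\bx:\mbox{no tree covers }\bx\}.$$

\begin{lemma}
\label{l3}
If $P$ is not a point mass, there is $\kappa>0$ with the following property. Under either rule, if $U\le\kappa$ and $\mu\le\kappa m$, then $p_v\le\min\{1/2,C\sqrt U\}$ for all $v$, and
$$\bE F=\prod_v(1-p_v)\ge e^{-2\mu},\qquad\frac{\mathrm{Var}\{F\}}{(\bE F)^2}\le C(U+e^{-\kappa m}).$$
\end{lemma}

\begin{proof}
If $\kappa<1$, then all $z_v\ge1$, and $p_v\le Cz_ve^{-z_v}\le C\sqrt{\chi(z_v)}\le C\sqrt U$. This is at most $1/2$ for small $\kappa$. The statement about $\bE F$ follows by independence.

Let $q_v(\bx,\bx')\le p_v$ be the probability that tree $v$ covers both sequences. It covers neither with probability $1-2p_v+q_v\le(1-p_v)^2e^{4q_v}$. Therefore
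$$\frac{\bE\{F^2\}}{(\bE F)^2}\le\sum_{\bx,\bx'}P^m(\bx)P^m(\bx')\exp\Big\{4\sum_vq_v(\bx,\bx')\Big\}.$$
Let $2\theta>0$ be the probability that two independent letters drawn from $P$ differ. For two independent sequences drawn from $P^m$, Hoeffding's inequality gives $\Pr\{s\ge j\}\le\sum_{t\ge j}e^{-2\theta^2t}\le Ce^{-2\theta^2j}$. Under both rules, covering implies a hit. We use Lemma \ref{l2} when $s\le m/2$, and $q_v\le p_v$ otherwise. The last display is then at most
$$\bE e^{C(s+1)U}+Ce^{4\mu-\theta^2m}\le1+CU+Ce^{-\kappa m},$$
provided that $\kappa$ is small enough.
\end{proof}

\subsection{The Lower Bounds}

We apply Lemma \ref{l3} to the subtrees rooted at a depth $k$ of order $n$. Given a prefix in $\calX^k$, we put $z_v=V(v)-u$ and $m=n-k$. A suffix that is not covered under the terminal rule then gives a sequence with $M_n>a_m+u$. When $e^u$ is a small multiple of $n$, so is $\mu$, while (\ref{chi}) shows that $U$ is typically only of order $n^{-1/2}\ln n$.

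\medskip\noindent
{\it Theorem \ref{t2}.} Let $k=\lfloor n/2\rfloor$ and $u=\ln\ell_n-K$. Call a prefix good if
$$\sum_{|v|=k}\chi(V(v)-\ln n)\le n^{-1/4}\qquad\mbox{and}\qquad W_k'\le K.$$
By (\ref{fp}), (\ref{chi}) and fact (iv), each prefix is good with probability at least $1-\delta_K-o(1)$, where $\delta_K\to0$ as $K\to\infty$.

For a good prefix, $U\le n^{-1/4}$ and all $V(v)\ge1+\ln n$. Since $\ln\ell_n>-1$, we have $1\le z_v\le(K+2)V(v)$. So (\ref{tail}) gives, for large $K$,
$$\mu\le C(K+2)e^uW_k'\le C(K+2)Ke^{-K}\ell_n\le\min\{\kappa m,\ell_n/20\}.$$
By Lemma \ref{l3} and Chebyshev's inequality, $F\ge0.9e^{-\ell_n/10}$ with conditional probability $1-o(1)$. By Markov's inequality, with probability at least $1-10\delta_K-o(1)$, this bound on $F$ holds on a set of prefixes of $P^k$--probability at least $0.9$. In that case, since $\ell_n\ge\ln2$,
$$P^n\{\bx:M_n(\bx)>a_m+\ln\ell_n-K\}\ge0.81e^{-\ell_n/10}>e^{-\ell_n}\ge\epsilon_n.$$
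As $a_m\ge a_n-\frac32\ln2$, Theorem \ref{t2} is proved.

\medskip\noindent
{\it Theorem \ref{t1}.} The failure probabilities just obtained are not summable in $n$. To obtain an almost--sure bound, we choose $k$ by a stopping rule and make five independent attempts. From now on, $P$ is uniform.

Let $0$ and $1$ denote two letters of $\calX$. For $1\le i\le5$, let $\bx^{(i)}$ have a $1$ at the positions $t\equiv i\pmod5$ and a $0$ elsewhere. Write $V_i$ for the corresponding energy. By (\ref{cs}),
\begin{equation}
\label{cross}
\bE\sum_{|v|=k}e^{-[V_i(v)+V_j(v)]/2}\le Ce^{-ck},\qquad i\ne j.
\end{equation}
Let $\Omega_K$ be the event that $\inf_vV_i(v)\ge-K$ and $\sup_kW_k'(\bx^{(i)})\le K$ for all five $i$. By (\ref{fp}) and fact (iv), $\Pr\{\Omega_K\}\to1$ as $K\to\infty$. Fix a large $K$.

For $N$ a power of two, let $k(N)$ be the first $k\in[N,2N)$ such that
$$\sum_{i=1}^5\sum_{|v|=k}\chi(V_i(v)-\ln N)\le N^{-1/4}.$$
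By (\ref{chi}) and Markov's inequality, the probability that $\Omega_K$ holds and there is no such $k$ is at most $C_KN^{-1/4}\ln N$. This is summable over powers of two. So, almost surely on $\Omega_K$, $k(N)$ exists for all large $N$.

Let $N$ be large, $4N\le n<8N$ and $N\le k<2N$. Put $m=n-k$, $u=\ln N-K\ge0$ and $r=a_m+u$, so that
$$\tfrac52\ln(n/8)-K\le r\le\tfrac52\ln n.$$
Condition on $\calF_k$, and suppose that $k(N)=k$ and $W_k'(\bx^{(i)})\le K$ for all $i$. This event belongs to $\calF_k$. Divide the nodes of depth $k$ into five groups, placing $v$ in group $i$ if $i$ is the smallest index that minimizes $V_i(v)$.

In attempt $i$, apply Lemma \ref{l3} to the subtrees of group $i$, with the terminal rule and $z_v=V_i(v)-u$. We have $U\le N^{-1/4}$. All nodes of depth $k$ have $V_i(v)\ge1+\ln N$, and hence
$$\mu\le Ce^uW_k'(\bx^{(i)})\le CKe^{-K}N\le\kappa m.$$
Thus group $i$ leaves some suffix uncovered, except with conditional probability at most $CN^{-1/4}$. The groups are disjoint, so all five attempts fail with conditional probability at most $CN^{-5/4}$.

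If attempt $i$ succeeds, append its lexicographically first uncovered suffix to the first $k$ letters of $\bx^{(i)}$. The resulting input is conditionally independent of the subtrees of the other groups. For this input, a node $v$ in a group $j\ne i$ has a descendant of energy at most $r$ with probability at most
$$e^{r-V_i(v)}\le n^{5/2}e^{-[V_i(v)+V_j(v)]/2}.$$
If this happens for no such $v$, then the input has $M_n>r$. Summing over $v$, $i$ and $k$, and using (\ref{cross}), we conclude that
$$\Pr\left\{\Omega_K,~k(N)\mbox{ exists},~\max_{\bx}M_n(\bx)\le\tfrac52\ln(n/8)-K\right\}\le Cn^{-5/4}+Cn^{7/2}e^{-cn}.$$
This is summable in $n$. The Borel--Cantelli lemma gives the lower bound almost surely on $\Omega_K$, and letting $K\to\infty$ completes the proof of Theorem \ref{t1}.

\medskip\noindent
{\it The upper limit in Theorem \ref{t3}.} We may overwrite the beginning of all five sequences with any prescribed finite word, since this changes only the constant $C$ in (\ref{cross}). There are countably many words. So almost surely, every word has extensions with $M_n\ge\frac52\ln n-O(1)$ for all large $n$. Consequently, for every $j\ge2$, the open set
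$$\{\bx\in\calX^\infty:~M_n(\bx)>(\tfrac52-\tfrac1j)\ln n\mbox{ for some }n\ge j\}$$
is dense. By Baire's theorem, so is the intersection of these sets, on which the upper limit equals $5/2$.

\medskip\noindent
{\it The lower limit in Theorem \ref{t3}.} We construct a sequence with
\begin{equation}
\label{always}
M_t(\bx)\ge\tfrac32\ln t-10\ln\ln t\quad\mbox{for all large }t.
\end{equation}
Let $n_j=2^j$ and $r_j=a_{n_j}-9\ln j$. Fix $K>0$ and a large $j_0$, such that $r_j\ge0$ for $j\ge j_0$. Begin with a fixed word of length $n_{j_0}$. Abort at once if some node of depth at most $n_{j_0}$ has energy below $-K$.

At stage $j\ge j_0$ we hold a word of length $n_j$, which has been chosen without looking at labels deeper than $n_j$. Put $z_v=V(v)-r_j$ for $|v|=n_j$, and use the running rule with $m=n_j$. The stage has three steps.
\begin{enumerate}
\item Abort if $U>j^{-6}$ or $\sum_ve^{-z_v}>\kappa n_j$. Otherwise Lemma \ref{l3} applies, since $p_v\le e^{-z_v}$ by (\ref{fp}).
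\item Abort if $F<(1-j^{-2})\prod_v(1-p_v)$.
\item Append a suffix chosen uniformly at random among the uncovered ones.
\end{enumerate}
After step 3, $M_t>r_j$ for $n_j\le t\le n_{j+1}$. So if we never abort, (\ref{always}) holds. By Lemma \ref{l3} and Chebyshev's inequality, step 2 aborts with probability at most $Cj^{-2}$.

To control step 1, we claim that for every $f\ge0$,
\begin{equation}
\label{dom}
\bE\Big\{\one\{\mbox{stage $j$ is reached}\}\sum_{|v|=n_j}f(V(v))\Big\}
\le\prod_{i=j_0}^{j-1}(1+Ci^{-2})\cdot\bE\sum\nolimits^K_{|v|=n_j}f(V^\circ(v)),
\end{equation}
where $V$ is the energy for the constructed word and $V^\circ$ is the energy for any fixed sequence. This is clear for $j=j_0$.

For the induction step, condition on the history up to stage $j$, and suppose that step 1 is passed. As a reference law, let the suffix be uniform on $\calX^m$ and independent of the subtrees. On the event that step 2 is passed, the actual joint law of the suffix and the subtrees has density
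$$\frac{\one\{\mbox{the suffix is uncovered}\}}{F}\le\frac1{1-j^{-2}}\prod_v\frac{\one\{v\mbox{ does not cover the suffix}\}}{1-p_v}$$
with respect to the reference law. Under the reference law, given the suffix, the factors of this product are independent and have mean one.

Now consider the sum of $f(V(w))$ over the descendants $w$ at depth $n_{j+1}$ of one node $v$. In its expectation, all factors other than that of $v$ integrate to one. The factor of $v$ forces the paths from $v$ to stay above $r_j\ge-K$, and $p_v\le Cj^{-3}$. So the expectation is at most $(1+Cj^{-2})\tilde f(V(v))$. Here $\tilde f(y)$ is the expected sum of $f$ over paths of length $n_j$ that start at energy $y$ and never fall below $-K$. By (A1), it does not depend on the suffix. Applying the induction hypothesis to $\tilde f$ proves (\ref{dom}).

The product in (\ref{dom}) is bounded. Hence, by (\ref{chi}), the expectations of $U$ and of $\sum_ve^{-z_v}$, on the event that stage $j$ is reached, are at most $C_Kj^{-8}$ and $C_Kn_jj^{-9}$, respectively. By Markov's inequality, step 1 aborts with probability at most $C_Kj^{-2}$.

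The total probability of aborting is thus at most $e^{-K}+C_K/j_0$, which can be made arbitrarily small. The existence of a sequence satisfying (\ref{always}) is a property of the code alone, so it has probability one. This completes the proof of Theorem \ref{t3}.

\section{Conclusion}

Under (A1)--(A3), almost every tree code has asymptotic distortion at most $D_0(R)$ for all source sequences simultaneously. Its worst--case redundancy per letter is $\frac{5\ln n}{2\beta_cn}+O(1/n)$. Of the coefficient $5/2$, the part $3/2$ belongs to the ground state of a single polymer. The remaining unit comes from the freedom to choose among exponentially many inputs, and it depends on neither the alphabet size nor the distortion function.

Our results concern the random ensemble, and they do not determine the smallest covering radius of a designed tree code. We have also not identified the bounded term in Theorem \ref{t1}. The proofs suggest that it is governed by the smallest limit, over all inputs, of a truncated derivative martingale. Finally, when (A1) fails, the order of the source letters affects the law of the polymer, and the worst sequence of a given type calls for a separate analysis.

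\end{document}
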